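\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\FDP}{\mathrm{FDP}}

\begin{document}
\title{\bf The Price of the Mirror: Private False Discovery Rate Control for Two-Sided Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
The DP-AdaPT procedure of \cite{xia} privately controls the false discovery rate (FDR) by comparing small $p$-values with their mirror images near one. We ask what this comparison costs for two-sided and chi-square tests, and find that the cost is polynomial in the number $n$ of hypotheses. First, we determine the exact limiting power, at strong signals, of the best Gaussian differentially private procedure that controls the FDR for all mirror-conservative nulls. For two-sided tests with $k$ signals, full power requires far more than $(n/k)^2$ individuals, however strong the signals are. Second, when the number of individuals is $O(n)$, private selection of $o(n)$ hypotheses from masked two-sided $p$-values misses almost every signal, whatever the transformation and the noise. Both obstructions disappear with a synthetic mirror. To justify it, we prove that AdaPT, with or without private selection, controls the FDR for all independent super-uniform nulls once the masked values are hidden from the analyst.

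\vspace{9pt}\noindent{\it Key words and phrases: differential privacy; false discovery rate; masking; lower bounds.}

\section{Introduction}

\subsection{Differential privacy}

A differentially private analysis must behave almost identically on two datasets that differ in one individual. With $N$ individuals and bounded records, one individual can move a standardized mean by an amount $\Delta$ of order $N^{-1/2}$. This is tiny compared with the distance between a null statistic and a significant one. Accordingly, the sample size needed to select $k$ strong effects privately from $n$ candidates grows only logarithmically in $n$ \citep{dsz,bafna,steinke}.

\subsection{False Discovery Rate Control}

To control the FDR \citep{bh}, a procedure must also estimate how many of its selections are false. Mirror procedures \citep{bc,lei} estimate the number of null $p$-values below $s$ by the number of $p$-values above $1-s$. They are valid when the null $p$-values are independent and \emph{mirror-conservative}:
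\begin{equation}\label{eq:mc}
\P(p_i\in[a_1,a_2])\le \P(p_i\in[1-a_2,1-a_1]),\qquad 0\le a_1\le a_2\le 1/2 .
\end{equation}
\cite{xia} built a private procedure, DP-AdaPT, on this condition. It selects $m$ hypotheses using the masked values $\min(p_i,1-p_i)$, adds noise to $G^{-1}(p_i)$ for a symmetric distribution function $G$, and then runs AdaPT. For the two-sided test of a mean, their Example 2 gives a $G$ whose sensitivity has order $N^{-1/2}$, just as for the one-sided test.

The two tests have very different mirrors, however. For a one-sided test, the mirror image of $z=6$ is $z=-6$. For a two-sided test, it is $|z|\approx 2.5\times10^{-9}$. A private procedure cannot tell such a value from $|z|=\Delta$, and about $n\Delta$ ordinary null statistics lie in between. This leads to the question of the present paper. \emph{How much power can a private mirror procedure have for two-sided tests, with the best choice of $G$, of the noise and of everything else?}

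\subsection{Related Work and Contributions}

Private FDR control began with \cite{dsz}. After \cite{xia}, \cite{wang} treated super-uniform $p$-values with thresholds of Benjamini--Hochberg type, and \cite{kuang} treated $e$-values. The latter also pointed out that selection with Gaussian noise lacks the privacy guarantee claimed by \cite{xia} and \cite{wang}. They repaired it with Gumbel noise, which we adopt. Existing lower bounds concern the task of locating the signals \citep{bafna,steinke,gu}. We know of no earlier bound on the privacy cost of a null assumption or of a mask.

Our answer has three parts.
\begin{enumerate}
\item \emph{The assumption.} Theorem~\ref{thm:lower} bounds, in finite samples, the power of every private procedure that controls the FDR under \eqref{eq:mc}. Theorem~\ref{thm:sharp} attains the bound in the limit, including its constant. For two-sided tests, the power can tend to one only if $k\gg n\Delta$.
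\item \emph{The mask.} Theorem~\ref{thm:mask} shows that private selection of $m=o(n)$ hypotheses from masked two-sided $p$-values needs $\sqrt m\gtrsim n\Delta$, and that this order is sharp. No FDR requirement is involved. The bound also covers the asymmetric $p$-value masks of \cite{duan} and \cite{chao}.
\item \emph{The remedy.} Theorem~\ref{thm:fdr} proves finite-sample FDR control for an interactive private procedure under the tail condition $\P(p_i\le s)\le\P(p_i\ge1-s)$. This condition follows from \eqref{eq:mc} and also from super-uniformity. Theorem~\ref{thm:decoy} combines the procedure with a synthetic mirror and restores logarithmic dependence on $n$.
\end{enumerate}

Theorem~\ref{thm:fdr} appears to be new even without privacy. The closest result is that of \cite{li}, who use the same tail condition with rejection rules that are fixed or learned by cross-fitting; see also \cite{ihw}. The interactive procedures of \cite{lei} and \cite{chao} require \eqref{eq:mc} or a monotone null density.

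Several tools are borrowed. The first lower bound uses the coupling method for private testing \citep{acharya}, and the second uses the fact that privacy limits mutual information \citep{bun}. Algorithm~\ref{al:gate} is in the spirit of propose-test-release \citep{dl}. Theorem~\ref{thm:fdr} extends the leave-one-out argument of \cite{bcs}, and the synthetic mirror is a form of target-decoy competition \citep{elias}.

Section 2 fixes the setting and Section 3 states the results. Section 4 evaluates them numerically and Section 5 discusses their scope. All proofs are in the appendix.

\section{Preliminaries}

\subsection{Differential Privacy}

A procedure receives statistics $T=(T_1,\dots,T_n)\in[0,\infty)^n$, each of sensitivity at most $\Delta$, and must be private on the strength of that bound alone. This is how the algorithms of \cite{xia} access the data. Call $T$ and $T'$ \emph{neighbors} if $\|T-T'\|_\infty\le\Delta$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
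\[
\Psi_\mu(q)=\Phi\{\Phi^{-1}(q)+\mu\}\quad(0\le q\le1),\qquad \Psi_\mu(q)=1\quad(1<q\le\infty).
\]
For $\mu\ge0$ this function is continuous, nondecreasing and concave, and $\Psi_\mu\circ\Psi_{\mu'}=\Psi_{\mu+\mu'}$.

\begin{defi}
A randomized map $\cM$ is \emph{$\mu$-Gaussian differentially private} ($\mu$-GDP) if
$\E\varphi(\cM(T))\le\Psi_\mu\{\E\varphi(\cM(T'))\}$
for all neighbors $T,T'$ and all measurable $\varphi$ with values in $[0,1]$.
\end{defi}

\begin{lemma}[\citealp{dong}]\label{lem:gdp}
(a) If $\cM$ is $\mu$-GDP and $\|T-T'\|_\infty\le j\Delta$ for an integer $j$, the defining inequality holds with $j\mu$ in place of $\mu$.
(b) Post-processing preserves $\mu$-GDP, and an adaptive composition of $\mu_r$-GDP maps is $(\sum_r\mu_r^2)^{1/2}$-GDP.
(c) Adding $N(0,b^2I)$ noise to a vector of Euclidean sensitivity $s$ is $(s/b)$-GDP.
(d) The Kullback--Leibler divergence between the outputs of a $\mu$-GDP map at two neighbors is at most $\mu^2/2$.
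\end{lemma}

Throughout, $\xi_i$ are standard Gumbel and $Z_i$ standard normal variables, independent of each other and of the data. The next lemma is a variant of the peeling guarantee of \cite{kuang}.

\begin{lemma}\label{lem:gumbel}
Let $y,v\in\mathbb R^n$ be functions of the data whose coordinates have sensitivity at most $\Delta$, and let $b=2\Delta\sqrt m/\mu$. Let $\cP$ be the set of indices of the $m$ largest $y_i+b\xi_i$. Releasing $\cP$ and $(v_i+bZ_i)_{i\in\cP}$ is $\mu$-GDP.
\end{lemma}

\subsection{Two-Sided Tests and Mirror Validity}

The $p$-values are $p_i=1-F(T_i)$. We assume that $F$ has a log-concave density $f$ that is positive on an interval $(0,t_{\max})$, $t_{\max}\le\infty$, and zero elsewhere. The main example is the law $\chi_d$ of the square root of a chi-square variable with $d$ degrees of freedom. The two-sided $z$-test has $d=1$, and for $N$ records bounded by $M$ it has $\Delta=2M/\sqrt N$.

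Write $\cH_0$ and $\cH_1$ for the sets of nulls and signals. For a random set $\cR$ of indices, put
\[
\FDP(\cR)=\frac{|\cR\cap\cH_0|}{|\cR|\vee1},\qquad \mathrm{FDR}=\E\,\FDP(\cR),\qquad
\Pow(\cR)=\E\frac{|\cR\cap\cH_1|}{|\cH_1|\vee1}.
\]

\begin{defi}
A procedure is \emph{mirror-valid} at level $\alpha\in(0,1)$ if its FDR is at most $\alpha$ whenever the $p$-values are independent and the null ones satisfy \eqref{eq:mc}.
\end{defi}

Theorem 4 of \cite{xia} gives DP-AdaPT this property for every $G$, every $m$ and every analyst.

We evaluate power in the \emph{two-groups model}. The hypotheses are independent, and each is a signal with probability $k/n\in(0,1)$. Null statistics have law $F$, and signal statistics have a common arbitrary law. The null $p$-values are therefore exactly uniform in the model where power is measured. For limit statements we use the following regime.

\begin{cond}\label{cond}
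The parameters $\alpha,\mu,d$ are fixed, $F=\chi_d$, $k\to\infty$, $k/n\to0$ and $\Delta\to0$. There are $\tau_n$ and $\omega_n\to\infty$ such that $1-F(\tau_n)=o(\min\{k/n,F(\Delta)\})$ and
\[
\P\big(T_i\ge\tau_n+\omega_n\Delta\sqrt k\log n\ \big|\ i\in\cH_1\big)\to1 .
\]
\end{cond}

The condition says that signals stand clear of both the nulls and the usual peeling noise. Any remaining loss of power is then due to the mirror.

\section{Methodology}

\subsection{The Power of Mirror-Valid Procedures}

\begin{theorem}\label{thm:lower}
In the two-groups model, suppose $F(\Delta)\le1/2$ and put
\[
\zeta=\P\{p_i>F(\Delta)\mid i\in\cH_1\},\qquad \rho_j=\min\Big\{1,\frac{(n-k)F(j\Delta)}{k}\Big\}.
\]
Every $\mu$-GDP procedure that is mirror-valid at level $\alpha$ satisfies
\[
\Pow\ \le\ \zeta+\inf_{j=1,2,\dots}\Psi_{j\mu}(\alpha/\rho_j).
\]
\end{theorem}

Stronger signals only reduce $\zeta$. If $k\le(n-k)F(\Delta)$, the power is at most $\Psi_\mu(\alpha)$ even when all signal $p$-values are astronomically small. For comparison, rejecting everything with probability $\alpha$, without looking at the data, has power $\alpha$.

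The proof moves the null statistics toward zero by at most $j\Delta$. Those that start below $j\Delta$ are placed on mirror images of typical signals. A fraction $\rho_j$ of the signals can then be relabeled as nulls without violating \eqref{eq:mc}, and a private procedure must guard against this nearby model.

Theorem~\ref{thm:lower} does not depend on the tails of the GDP definition. The same proof with $j=1$ gives $\Pow\le\zeta+e^\epsilon\alpha/\rho_1+\delta$ under $(\epsilon,\delta)$-differential privacy. Access to the raw records does not remove the obstruction either. Let the records lie in $[-M,M]^n$ with $M>\sqrt3$, let the null entries be independent and uniform on $[-\sqrt3,\sqrt3]$, and let $F$ be the exact law of the absolute standardized sum, which is log-concave. Changing $j$ records produces every shift of the null statistics up to $j(M-\sqrt3)/\sqrt N$. The proof therefore applies to procedures that read the records, with $\Delta=(M-\sqrt3)/\sqrt N$.

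Algorithm~\ref{al:gate} shows that the bound cannot be improved. It spends little privacy on a list of strong signals. It spends the rest on deciding whether the mirror count permits rejecting that list.

\begin{algorithm}
\caption{The Gated Mirror Algorithm}\label{al:gate}
\begin{algorithmic}[1]
\Require statistics $T$, levels $\alpha,\mu$, size $m$, cutoff $\tau$ with $F(\tau)>1/2$, and $\eta\in(0,1/2)$.
\State Put $b=2\Delta\sqrt m/(\eta\mu)$, $\mu'=\mu\sqrt{1-\eta^2}$ and $\tau^\circ=F^{-1}\{1-F(\tau)\}$.
\State Let $\cP$ index the $m$ largest $T_i+b\xi_i$, and let
\[\cL=\Big\{i\in\cP: T_i+bZ_i\ge\tau+b\sqrt{2\log\{m/(\eta\alpha)\}}\Big\}.\]
\State For $j=0,1,\dots$, let $D_j=|\{i\le n:T_i\le\tau^\circ+j\Delta\}|$ and
\[
\widehat V_j=\frac{-\log(\eta\alpha)-D_j\log(1-\eta)}{\log(1+\eta)},\qquad
q_j=(1-2\eta)\,\alpha\max\Big\{1,\frac{|\cL|}{\widehat V_j}\Big\}.
\]
\State With probability $q=\inf_{j\ge0}\Psi_{j\mu'}(q_j)$ reject $\cL$. Otherwise reject nothing.
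\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
(a) Algorithm~\ref{al:gate} is $\mu$-GDP and mirror-valid at level $\alpha$.

(b) Assume Condition~\ref{cond} and $k/\{nF(\Delta)\}\to\lambda\in[0,\infty]$. The supremum of the power over all $\mu$-GDP procedures that are mirror-valid at level $\alpha$ converges to
\begin{equation}\label{eq:Pi}
\Pi(\lambda)=\min_{j=1,2,\dots}\Psi_{j\mu}\big(\alpha\max\{1,\lambda/j^d\}\big).
\end{equation}
Algorithm~\ref{al:gate} attains this limit with $m=\lceil2k\rceil$, $\tau=\tau_n$ and $\eta=\max\{\omega_n^{-1/2},k^{-1/2}\}$.
\end{theorem}

Since $\Pi(\lambda)<1$ for every finite $\lambda$, full power is attainable exactly when $k\gg n\Delta^d$. For $\Delta\asymp N^{-1/2}$, this means $N\gg(n/k)^{2/d}$.

\subsection{Selection from Masked p-values}

Mirror peeling faces a second obstruction, because it selects before it unmasks.

\begin{defi}
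A \emph{mask} is a measurable map $\kappa:[0,\infty)\to[0,B]$ with $\kappa(t)=t$ for $t\le B$. A selection rule is \emph{$\kappa$-masked} if it has the same law at $T$ as at $(\kappa(T_1),\dots,\kappa(T_n))$.
\end{defi}

Every rule based on the values $\min(p_i,1-p_i)$ is masked by
\[
\kappa_0(t)=F^{-1}\big(\min\{F(t),1-F(t)\}\big),\qquad B=F^{-1}(1/2).
\]
The definition also covers any other fixed pairing of the small $p$-values with larger ones.

\begin{theorem}\label{thm:mask}
(a) In the two-groups model, suppose $k\le n/2$, $\Delta\le B$ and $f\ge2c>0$ on $(0,B)$. Every $\kappa$-masked $\mu$-GDP rule that selects a set $\cP$ of at most $m$ indices satisfies
\[
\Pow(\cP)\le\frac{4m}{cBn}+\frac{17\mu\sqrt m}{c\,n\Delta}+\frac{2\mu^2}{k}+\frac1{\sqrt k}.
\]

(b) Assume Condition~\ref{cond} with $d=1$, $2k\le m\le n$ and $\sqrt m/(n\Delta)\to\infty$. The rule of Lemma~\ref{lem:gumbel} with $y_i=-\kappa_0(T_i)$ is $\kappa_0$-masked and $\mu$-GDP, and $\Pow(\cP)\to1$.
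\end{theorem}

For two-sided $z$-tests, part (a) holds with $c=\phi(B)$ and any signal distribution. Suppose $\Delta\asymp N^{-1/2}$, $N=O(n)$ and $k\to\infty$, with $\mu$ fixed. The bound then tends to zero for every $m=o(n)$. DP-AdaPT rejects only selected hypotheses, so no choice of $G$, noise or analyst gives it power in this regime. Part (b) corresponds to $G^{-1}(p)=F^{-1}(p)-F^{-1}(1/2)$ for $p\le1/2$, which is therefore an order-optimal transformation for the selection step.

\subsection{The Censored DP-AdaPT Algorithm}

By Theorems~\ref{thm:lower} and \ref{thm:mask}, a remedy must change both the null assumption and the mask. We first give a general procedure for real scores $W_i$ of sensitivity $\Delta$, where large positive scores indicate signals.

\begin{algorithm}
\caption{The Censored DP-AdaPT Algorithm}\label{al:cens}
\begin{algorithmic}[1]
\Require scores $W_i$, public side information $x_i$, levels $\alpha,\mu$, size $m$.
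\State Put $b=2\Delta\sqrt m/\mu$. Let $\cP$ index the $m$ largest $|W_i|+b\xi_i$.
\State Put $\widetilde W_i=W_i+bZ_i$ and $\cC_0=\{i\in\cP:\widetilde W_i\ne0\}$. Show the unordered set $\cC_0$ to the analyst.
\For{$t=0,1,\dots$}
\State Show the numbers $R_t$ and $A_t$ of positive and negative $\widetilde W_i$ with $i\in\cC_t$.
\State If $1+A_t\le\alpha R_t$ or $\cC_t=\emptyset$, reject $\{i\in\cC_t:\widetilde W_i>0\}$ and stop.
\State The analyst chooses nondecreasing functions $\ell_{t,i}:(0,\infty]\to[-\infty,\infty]$, $i\in\cC_t$.
\State Let $i_t$ minimize $\ell_{t,i}(|\widetilde W_i|)$ over $\cC_t$, with ties going to the smallest index.
\State Show $(i_t,\widetilde W_{i_t})$ and put $\cC_{t+1}=\cC_t\setminus\{i_t\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The analyst may use the side information and everything shown so far in any measurable way. For example, $\ell_{t,i}$ can be the negative of a monotone local false discovery rate, refitted at every step. Taking $\ell_{t,i}\equiv-\infty$ for one index reveals that hypothesis for training. The essential difference from AdaPT is that the analyst does not see $|\widetilde W_i|$ while $i$ is active.

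By Lemma~\ref{lem:gumbel} and post-processing, Algorithm~\ref{al:cens} is $\mu$-GDP. The magnitudes are withheld only for the sake of FDR control, and they may be published once the algorithm stops.

\subsection{FDR Control}

\begin{theorem}\label{thm:fdr}
Suppose the null scores are mutually independent, are independent of the non-null scores, and satisfy
\begin{equation}\label{eq:tail}
\P(W_i\ge s)\le\P(W_i\le-s)\qquad\text{for all }s>0 .
\end{equation}
Then Algorithm~\ref{al:cens} has $\mathrm{FDR}\le\alpha$ for every $m$ and every analyst. The same holds for its non-private version, with $b=0$ and $m=n$.
\end{theorem}

For one-sided tests, take $W_i=-G^{-1}(p_i)$ and let $\Delta$ be its sensitivity. Then \eqref{eq:tail} holds if $p_i$ is mirror-conservative, super-uniform or uniformly conservative. One adaptive private procedure thus covers all three assumptions discussed by \cite{xia}, and different nulls may satisfy different ones.

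The censoring cannot be dropped. Let every hypothesis be null, with $p_i=0.1$ with probability $0.1$ and $p_i$ uniform on $(0.95,1)$ otherwise; compare \cite{lei}. These $p$-values are super-uniform. An analyst who sees the masked values can keep exactly those equal to $0.1$, and the FDR of AdaPT then tends to one.

The example also shows why the usual martingale proof, which conditions on the masked values, is unavailable. Our proof compares the real run with a single shadow run in which one negative score is always reported as positive.

\subsection{A Synthetic Mirror for Two-Sided Tests}

Draw $T_1^*,\dots,T_n^*$ independently from $F$, independently of the data, and do not show them to the analyst. Put
\begin{equation}\label{eq:decoy}
W_i=(T_i-\tau_0)_+-(T_i^*-\tau_0)_+,\qquad \tau_0=F^{-1}(1-m/n).
\end{equation}
The mirror image of a large statistic is now a large synthetic statistic. No small change of the data can create one.

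\begin{theorem}\label{thm:decoy}
(a) Algorithm~\ref{al:cens} with the scores \eqref{eq:decoy} is $\mu$-GDP. For every analyst, it has $\mathrm{FDR}\le\alpha$ whenever the null $p$-values are super-uniform, mutually independent and independent of the non-null statistics.

(b) Under Condition~\ref{cond}, with $2k\le m=O(k)$ and $\ell_{t,i}(v)=v$, its power tends to one.
\end{theorem}

Theorems~\ref{thm:sharp} and \ref{thm:decoy} concern the same data, privacy level and FDR level. They differ in the class of nulls for which validity is promised. The best limiting power is $\Pi(\lambda)$ for the mirror-conservative class and one for the super-uniform class.

\section{Numerical Illustrations}

The numbers in this section are evaluations of the formulas above; no simulation is involved. Table~\ref{tab:Pi} gives the optimal power \eqref{eq:Pi} for two-sided tests at $\alpha=0.1$ and $\mu=0.25$, the privacy level in the data example of \cite{xia}.

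\begin{table}[ht]
\centering
\begin{tabular}{|c|cccccc|}\hline
$\lambda$ & $\le1$ & 2 & 5 & 10 & 20 & 50\\\hline
$\Pi(\lambda)$ & 0.15 & 0.22 & 0.41 & 0.63 & 0.84 & 0.99\\\hline
\end{tabular}
\caption{Best limiting power of a private mirror-valid procedure.}\label{tab:Pi}
\end{table}

Consider $n=10^6$ two-sided tests on $N=10^5$ individuals, with $\Delta=2/\sqrt N$. Then $F(\Delta)\approx0.00505$. For every $k\le5000$, Theorem~\ref{thm:lower} bounds the power by $0.152+\zeta$. Signals with mean $z$-score $8$ have $\zeta<10^{-6}$, and the non-private Bonferroni rule finds more than $99\%$ of them.

For the orders of magnitude, let $k=n^a$ with $0<a<1$, $N=n^\gamma$ and $\Delta\asymp N^{-1/2}$. Give the signals a fixed effect size $\theta\ne0$, so that their $z$-scores are $N(\theta\sqrt N,1)$. Condition~\ref{cond} holds when $\gamma>a/2$. Table~\ref{tab:exp} summarizes the results in that range.

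\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
& power tends to one if & with the inequality reversed\\\hline
synthetic mirror & always & ---\\
best mirror-valid procedure & $\gamma>2-2a$ & power $\to\Psi_\mu(\alpha)$\\
best $\kappa_0$-masked selection, $m=\lceil 2k\rceil$ & $\gamma>2-a$ & power $\to0$\\\hline
\end{tabular}
\caption{Two-sided tests with $k=n^a$ and $N=n^\gamma$, $\gamma>a/2$.}\label{tab:exp}
\end{table}

With $\sqrt n$ signals, slightly more than $n^{1/4}$ individuals suffice for the synthetic mirror. Mirror validity needs more than $n$, and mirror peeling needs about $n^{3/2}$.

\section{Discussion}

Without privacy, the reflection $p\mapsto1-p$ works equally well for every continuous test. With privacy, it matters where the reflection sends the test statistic. For two-sided tests it sends the rejection region into a window narrower than one individual's influence. We have computed the resulting loss of power and shown how to avoid it while keeping an interactive, model-free analysis.

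The results have limits. The FDR guarantees assume independent nulls, as do those of \cite{xia}. The upper bounds on power hold for every signal distribution, but we prove that they are attained only under Condition~\ref{cond}. Algorithm~\ref{al:gate} is tuned to the model and serves as a benchmark; Algorithm~\ref{al:cens} is the practical proposal. We do not claim that the signal strength in Theorem~\ref{thm:decoy}(b) is the weakest possible, and we have not quantified how much censoring slows the learning of side information.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:gumbel}}

The ordered list of the top $m$ indices has the law of $m$ successive draws without replacement with weights $e^{y_i/b}$ \citep{durfee}. Consider one draw, given the earlier ones, and a nonconstant $\varphi$ with values in $[0,1]$. The log-odds of $q=\E\varphi$ equal
\[
\log\sum_i\varphi(i)e^{y_i/b}-\log\sum_i\{1-\varphi(i)\}e^{y_i/b},
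\]
where the sums run over the remaining indices. Between neighbors this changes by at most $2\Delta/b=\mu/\sqrt m$.

The derivative of $z=\Phi^{-1}(q)$ with respect to the log-odds is $\Phi(z)\Phi(-z)/\phi(z)$. It is at most $\sqrt{\pi/8}$, because
\[
4\Phi(z)\Phi(-z)=1-\P(|Z_1|\le|z|,|Z_2|\le|z|)\le\P(Z_1^2+Z_2^2>z^2)=e^{-z^2/2}.
\]
Each draw is therefore $\mu\sqrt{\pi/(8m)}$-GDP. Given $\cP$, the vector $(v_i)_{i\in\cP}$ has Euclidean sensitivity at most $\Delta\sqrt m$, so its release is $(\mu/2)$-GDP. Composition finishes the proof, since $\pi/8+1/4<1$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Assume $\zeta<1$, since otherwise there is nothing to prove. Fix $j$ and write $a=j\Delta$ and $\rho=\rho_j$. Call a signal \emph{strong} if $p_i\le F(\Delta)$ and \emph{weak} otherwise. Let $\mathcal S$ and $\mathcal W$ be these two sets. Let $\nu$ be the law of the $p$-value of a strong signal, and let $\nu^\circ$ be its image under $p\mapsto1-p$. Then $\nu$ is carried by $[0,1/2]$.

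\emph{A nearby model.} Construct $T'$ and new labels independently for each index, as follows.
\begin{itemize}
\item A null with $T_i>a$ stays null and gets $T_i'=T_i-a$.
\item A null with $T_i\le a$ stays null and gets $T_i'=F^{-1}(u_i)$, with a fresh draw $u_i\sim\nu$. Then $T_i'\in[0,\Delta]$, and its $p$-value is $1-u_i$.
\item A signal keeps its statistic. If it is strong, it is relabeled as null with probability $\rho$.
\end{itemize}
In every case $|T_i-T_i'|\le a$.

The law of $p_i'=1-F(T_i')$, restricted to the event that the new label is null, is
\[
\Big(1-\frac kn\Big)h(p)\,dp+\Big(1-\frac kn\Big)F(a)\,\nu^\circ+\frac kn(1-\zeta)\rho\,\nu,
\]
where $h(p)=f(t+a)/f(t)$ at $t=F^{-1}(1-p)$. By log-concavity, $f(t+a)/f(t)$ is nonincreasing in $t$. Hence $h$ is nondecreasing, and the first term satisfies \eqref{eq:mc}. By the definition of $\rho$, the coefficient of $\nu^\circ$ is at least that of $\nu$. The last two terms thus sum to a symmetric measure plus a measure on $[1/2,1]$, which also satisfies \eqref{eq:mc}.

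Conditionally on the new labels, the $p_i'$ are therefore independent and the null ones are mirror-conservative. So the output $\cR'=\cM(T')$ has FDR at most $\alpha$ for the new labels.

\emph{Consequence of validity.} For a set $\cR$, define
\[
\varphi(\cR)=\frac{|\cR\cap\mathcal S|}{|\cR\cap\mathcal S|+|\mathcal W|},\qquad 0/0=0 .
\]
Let $v,s,w$ be the numbers of original nulls, strong signals and weak signals in $\cR'$. The relabeling coins are independent of $(\mathcal S,\mathcal W,\cR')$. Averaged over these coins, the new FDP equals
\[
\frac{v+\rho s}{v+s+w}\ge\frac{\rho s}{s+w}\ge\rho\,\varphi(\cR').
\]
Hence $\E\varphi(\cR')\le\alpha/\rho$.

\emph{Consequence of privacy.} Conditionally on $(T,T',\mathcal S,\mathcal W)$, the function $\varphi$ is fixed and $\|T-T'\|_\infty\le j\Delta$. Lemma~\ref{lem:gdp}(a) and Jensen's inequality give
\[
\E\varphi(\cM(T))\le\Psi_{j\mu}\{\E\varphi(\cR')\}\le\Psi_{j\mu}(\alpha/\rho).
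\]
Finally, $|\cH_1|\ge|\cR\cap\mathcal S|+|\mathcal W|$ for every $\cR$, so
\[
\frac{|\cR\cap\cH_1|}{|\cH_1|\vee1}\le\varphi(\cR)+\frac{|\mathcal W|}{|\cH_1|\vee1}.
\]
The last term has expectation at most $\zeta$. \qed

\section{Proof of Theorem \ref{thm:sharp}}

\emph{Privacy.} The list $\cL$ is $\eta\mu$-GDP by Lemma~\ref{lem:gumbel}. Fix its value. For neighbors, $D_{j+1}(T)\ge D_j(T')$, so $q_{j+1}(T)\le q_j(T')$. Therefore
\[
q(T)\le\inf_{j\ge0}\Psi_{(j+1)\mu'}\{q_{j+1}(T)\}\le\Psi_{\mu'}\{q(T')\}.
\]
Also $0<q<1$, because every $q_j$ is at least $(1-2\eta)\alpha$, with equality once $D_j=n$. Thus $\Phi^{-1}(q)$ is finite and has sensitivity at most $\mu'$. The final coin can be generated as $1\{\Phi^{-1}(q)+Z\ge0\}$ with a fresh standard normal $Z$, so it is $\mu'$-GDP. Composition gives $\mu$-GDP.

\emph{Validity.} Let $V$ and $U$ count the nulls with $T_i\ge\tau$ and with $T_i\le\tau^\circ$, respectively. For each null these two events are disjoint. By \eqref{eq:mc} with $[a_1,a_2]=[0,1-F(\tau)]$, the first is no more likely than the second. Independence gives
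\[
\E\{(1+\eta)^V(1-\eta)^U\}\le1 .
\]
Since $U\le D_0$, Markov's inequality shows that $V\le\widehat V_0$ with probability at least $1-\eta\alpha$. A union bound over the $m$ variables $Z_i$, $i\in\cP$, shows that $\cL\subseteq\{i:T_i\ge\tau\}$ with probability at least $1-\eta\alpha$. On both events, if $\cL\neq\emptyset$,
\[
q\,\FDP(\cL)\le q_0\min\{1,\widehat V_0/|\cL|\}=(1-2\eta)\alpha .
\]
Hence $\mathrm{FDR}\le(1-2\eta)\alpha+2\eta\alpha=\alpha$.

\emph{Upper bound in (b).} Condition~\ref{cond} gives $\zeta\to0$. As $t\to0$ we have $F(t)\sim c_dt^d$ for a constant $c_d>0$. So $1/\rho_j\to\max\{1,\lambda/j^d\}$ for each $j$, and Theorem~\ref{thm:lower} bounds the upper limit of the power by $\Pi(\lambda)$.

\emph{Attainment.} Put $w=\omega_n\Delta\sqrt k\log n$. Our choice of $\eta$ gives $\eta\to0$, $b\log n=o(w)$ and $\log\{m/(\eta\alpha)\}=O(\log n)$. With probability tending to one, all $|\xi_i|$ and $|Z_i|$ are at most $2\log n$. Every noise term and the offset in line 2 are then at most $w/3$, for large $n$.

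By Condition~\ref{cond}, there are $\{1+o_P(1)\}k$ indices with $T_i\ge\tau$, and $\{1+o_P(1)\}k$ signals with $T_i\ge\tau+w$. Each of the latter outranks every index with $T_i<\tau$. With probability tending to one they therefore all belong to $\cP$, and then to $\cL$. Together with the inclusion $\cL\subseteq\{i:T_i\ge\tau\}$, this shows that $|\cL|/k\to1$ and $|\cL\cap\cH_1|/(|\cH_1|\vee 1)\to1$ in probability.

For fixed $j$, the count $D_j$ is binomial with mean $(n-k)F(\tau^\circ+j\Delta)+o(k)$. Moreover $F(\tau^\circ)=o(k/n)$, and
\[
\{nF(\tau^\circ+j\Delta)/k\}^{1/d}\sim\{nF(\tau^\circ)/k\}^{1/d}+j\{nF(\Delta)/k\}^{1/d}.
\]
Thus $D_0/k\to0$, and $D_j/k\to j^d/\lambda\in[0,\infty]$ for $j\ge1$, in probability. Since $k^{-1/2}\le\eta\to0$, the ratios $\widehat V_j/k$ have the same limits. Hence $q_0\to\infty$, and $q_j\to\alpha\max\{1,\lambda/j^d\}$ for $j\ge1$.

All terms with $j\ge J$ in the definition of $q$ are at least $\Psi_{J\mu'}\{(1-2\eta)\alpha\}$. This tends to $\Psi_{J\mu}(\alpha)$, which is arbitrarily close to one for large $J$. It follows that $q\to\Pi(\lambda)$ in probability. The power converges to $\Pi(\lambda)$ by bounded convergence. \qed

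\section{Proof of Theorem \ref{thm:mask}}

\emph{Part (a).} Let $Y_i=\kappa(T_i)$. As the rule is masked, we may apply it to $Y$ in place of $T$. The $Y_i$ are independent with a common law $Q$ on $[0,B]$. Let $Q_1$ be their law given a signal. Then $Q$ dominates both $c$ times Lebesgue measure on $[0,B]$ and $(k/n)Q_1$. Put
\[
g_i(y)=\P(i\in\cP\mid Y_i=y),\qquad g=\frac1n\sum_ig_i .
\]
Then $\int g\,dQ\le m/n$ and $\E|\cP\cap\cH_1|=k\int g\,dQ_1$.

\emph{Step 1: $g$ varies little within short intervals.} Partition $[0,B]$ into finitely many intervals of length at most $\Delta$, and let $J_i$ be the interval containing $Y_i$. Given $J=(J_1,\dots,J_n)$, any two possible values of $Y$ are neighbors. By Lemma~\ref{lem:gdp}(d) and convexity of the divergence, the conditional mutual information satisfies $I(Y;\cP\mid J)\le\mu^2/2$. The $Y_i$ are independent given $J$, and $(J_r)_{r\ne i}$ is independent of $Y_i$. Therefore
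\[
\frac{\mu^2}2\ge\sum_iI(Y_i;\cP\mid J)\ge\sum_iI\big(Y_i;1\{i\in\cP\}\mid J_i\big)
=\sum_i\sum_C\int_C\mathrm{kl}(g_i,\bar g_{i,C})\,dQ .
\]
Here $C$ ranges over the partition, a bar denotes the $Q$-average over $C$, and $\mathrm{kl}$ is the divergence between Bernoulli laws. Joint convexity and the Hellinger bound $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$ give
\begin{equation}\label{eq:info}
\sum_C\int_C\big(\sqrt g-\sqrt{\bar g_C}\big)^2dQ\le\frac{\mu^2}{2n}.
\end{equation}

\emph{Step 2: overlapping partitions.} Split $[0,B]$ into $K=\lceil2B/\Delta\rceil\ge2$ consecutive intervals $I_1,\dots,I_K$ of equal length $h$, so that $\Delta/3\le h\le\Delta/2$. For $1\le l<K$, put
\[
C_l=I_l\cup I_{l+1},\qquad a_l=\sqrt{\bar g_{C_l}},\qquad e_l=\int_{C_l}(\sqrt g-a_l)^2dQ .
\]
The $C_l$ with odd $l$ belong to one partition as in Step 1, and those with even $l$ to another. By \eqref{eq:info}, $\sum_le_l\le\mu^2/n$. Since $Q(I_{l+1})\ge ch$, for $l\le K-2$ we have
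\[
ch\,(a_l-a_{l+1})^2\le2\int_{I_{l+1}}\big\{(\sqrt g-a_l)^2+(\sqrt g-a_{l+1})^2\big\}\,dQ .
\]
The right sides sum to at most $2\sum_le_l$. Also $2ch\sum_la_l^2\le\sum_l\int_{C_l}g\,dQ\le2m/n$. Thus
\[
\sum_l(a_l-a_{l+1})^2\le\frac{2\mu^2}{nch},\qquad\sum_la_l^2\le\frac m{nch}.
\]
By the Cauchy--Schwarz inequality,
\[
\max_la_l^2\le\min_la_l^2+\sum_l|a_l^2-a_{l+1}^2|
\le\frac m{nch(K-1)}+\frac{2\sqrt2\,\mu\sqrt m}{nch}
\le\frac{2m}{cBn}+\frac{6\sqrt2\,\mu\sqrt m}{c\,n\Delta}.
\]

\emph{Step 3: the signals.} On $C_l$ we have $g\le2a_l^2+2(\sqrt g-a_l)^2$. The $C_l$ cover $[0,B]$ and $Q_1\le(n/k)Q$, so
\[
\frac{\E|\cP\cap\cH_1|}k=\int g\,dQ_1\le2\max_la_l^2+\frac{2\mu^2}k .
\]
Replacing the denominator $k$ by $|\cH_1|\vee1$ adds at most $\E(1-|\cH_1|/k)_+\le k^{-1/2}$. Since $12\sqrt2<17$, part (a) follows.

\emph{Part (b).} For $t>B$ we have $|\kappa_0'(t)|=f(t)/f(\kappa_0(t))\le1$, because $f=2\phi$ is decreasing. So $\kappa_0$ is 1-Lipschitz and Lemma~\ref{lem:gumbel} applies, with $b=o(m/n)$. The rule selects the $m$ smallest values of $Y_i-b\xi_i$, where $Y_i=\kappa_0(T_i)$.

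Put $y=m/(8n)$. A null $Y_i$ has density $2f\le1.6$ on $[0,B]$. The number of nulls with $Y_i-b\xi_i\le y$ is therefore binomial with mean at most $1.6n(y+b\,\E|\xi_1|)=\{0.2+o(1)\}m$. Also $|\cH_1|\le0.6m$ with probability tending to one. Hence, with probability tending to one, fewer than $m$ indices satisfy $Y_i-b\xi_i\le y$, and all of them are selected. By Condition~\ref{cond}, a signal has $Y_i=o_P(k/n)$, so it satisfies this inequality with probability tending to one. \qed

\section{Proof of Theorem \ref{thm:fdr}}

We treat the side information as fixed and condition on any independent randomness used by the analyst. The loop is then a deterministic function of $(\widetilde W_r)_{r\in\cP}$. For a null $i$, let $\mathcal G_i$ be generated by $(W_r,\xi_r,Z_r)_{r\ne i}$. Let $\theta_i$ be the $m$th largest of $|W_r|+b\xi_r$, $r\ne i$, with $\theta_i=-\infty$ if $m=n$. Almost surely, $i$ is selected exactly on the event
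\[
E_i=\{|W_i|+b\xi_i>\theta_i\}.
\]
On $E_i$, the other selected indices are the top $m-1$ among $r\ne i$, which form a $\mathcal G_i$-measurable set.

\emph{The reference run for $i$.} Run the loop on $i$ and those $m-1$ indices, with $\widetilde W_i$ replaced by $+\infty$. This run is $\mathcal G_i$-measurable. If it does not reject $i$, put $\mathcal U_i=\emptyset$ and $A^{(i)}=0$. Otherwise, let $A^{(i)}$ be its final count of negative scores. Let $\mathcal U_i$ be the set of $v\in(0,\infty)$ such that, at every removal step $t$ of this run,
\[
\big(\ell_{t,i}(v),\,i\big)>\big(\ell_{t,i_t}(|\widetilde W_{i_t}|),\,i_t\big)\quad\text{in lexicographic order}.
\]
Each $\ell_{t,i}$ is nondecreasing, so $\mathcal U_i$ is empty or a half-line unbounded above.

\emph{Step 1: the real run.} Suppose the real run rejects $i$. Then $E_i$ holds and $\widetilde W_i>0$. Raising $\widetilde W_i$ to $+\infty$ changes no count and cannot make $i$ the minimizer. By induction on $t$, the real run and the reference run show the analyst the same information, use the same functions and remove the same indices. Hence $\widetilde W_i\in\mathcal U_i$, and the real run ends with $A^{(i)}$ negative scores. The stopping rule now gives
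\begin{equation}\label{eq:step1}
\FDP\le\alpha\sum_{i\in\cH_0}\frac{1\{E_i,\ \widetilde W_i\in\mathcal U_i\}}{1+A^{(i)}} .
\end{equation}

\emph{Step 2: reflection.} Condition on $\mathcal G_i$, which fixes $\theta_i$, $\mathcal U_i$ and $A^{(i)}$ and is independent of $(W_i,\xi_i,Z_i)$. Define
\[
\psi(w)=\P(|w|+b\xi_i>\theta_i)\,\big\{\P(w+bZ_i\in\mathcal U_i)-\P(-w+bZ_i\in\mathcal U_i)\big\}.
\]
This function is odd and bounded. On $[0,\infty)$ both factors are nonnegative and nondecreasing. For $u>0$, the set $L_u=\{w>0:\psi(w)>u\}$ is therefore empty or a half-line unbounded above. Condition \eqref{eq:tail} extends to open half-lines by taking limits, so
\[
\E\psi(W_i)=\int_0^\infty\big\{\P(W_i\in L_u)-\P(-W_i\in L_u)\big\}\,du\le0 .
\]
By the symmetry of $Z_i$, this says that
\begin{equation}\label{eq:step2}
\P(E_i,\ \widetilde W_i\in\mathcal U_i\mid\mathcal G_i)\le\P(E_i,\ -\widetilde W_i\in\mathcal U_i\mid\mathcal G_i).
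\end{equation}

\emph{Step 3: the shadow run.} Run the loop on the real selected set and the real noisy scores, but use $(R_t+1,A_t-1)$ in place of $(R_t,A_t)$, both in the stopping rule and in what the analyst is shown. Abandon the run if no negative score is active. Let $\mathcal D$ be the set of active indices with negative scores when it stops, with $\mathcal D=\emptyset$ if it is abandoned. This run does not depend on any choice of $i$.

Suppose $E_i$ holds and $-\widetilde W_i\in\mathcal U_i$. We claim that the shadow run coincides with the reference run for $i$. Both start from the same active set, which contains $i$. Assume that they agree up to step $t$, with $i$ still active. The only score on which they differ is that of $i$, which is negative in the shadow run and positive in the reference run. So the shadow run is not abandoned, and the two runs report the same counts. They therefore make the same stopping decision and, if they continue, use the same functions. Since $|\widetilde W_i|\in\mathcal U_i$, they remove the same index, which is not $i$, and show the same score. This proves the claim.

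It follows that $i\in\mathcal D$ and $|\mathcal D|=1+A^{(i)}$. Consequently
\begin{equation}\label{eq:step3}
\sum_{i\in\cH_0}\frac{1\{E_i,\ -\widetilde W_i\in\mathcal U_i\}}{1+A^{(i)}}\le\sum_i\frac{1\{i\in\mathcal D\}}{|\mathcal D|\vee1}\le1 .
\end{equation}
Take expectations in \eqref{eq:step1}, apply \eqref{eq:step2} to each term, and use \eqref{eq:step3}. This gives $\mathrm{FDR}\le\alpha$. The argument holds unchanged for $b=0$ and $m=n$. \qed

\section{Proof of Theorem \ref{thm:decoy}}

\emph{Part (a).} For fixed $T^*$, each $W_i$ is a 1-Lipschitz function of $T_i$, so the algorithm is $\mu$-GDP by Lemma~\ref{lem:gumbel}. Averaging over $T^*$ preserves this, because $\Psi_\mu$ is concave.

If $p_i$ is super-uniform, then $\P(T_i\ge t)\le\P\{p_i\le1-F(t)\}\le1-F(t)$ for all $t$. The score is nondecreasing in $T_i$. So $W_i$ is stochastically smaller than the score $W^\circ$ obtained when $T_i$ has law $F$, and $W^\circ$ is symmetric. For $s>0$,
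\[
\P(W_i\ge s)\le\P(W^\circ\ge s)=\P(W^\circ\le-s)\le\P(W_i\le-s).
\]
The scores inherit the independence assumptions, so Theorem~\ref{thm:fdr} applies.

\emph{Part (b).} Put $w=\omega_n\Delta\sqrt k\log n$ and $u=\tau_n-\tau_0$. We have $\tau_0\to\infty$, and $u\ge0$ for large $n$ because $1-F(\tau_n)=o(m/n)$. Since $b\log n=o(w)$, all noise terms are at most $w/3$ in absolute value with probability tending to one. We work on this event.

Call a signal \emph{good} if $T_i\ge\tau_n+w$ and $T_i^*\le\tau_0$. There are $\{1+o_P(1)\}k$ good signals, and each has $W_i\ge u+w$. An index with $|W_i|>u$ has $T_i>\tau_n$ or $T_i^*>\tau_n$, so there are at most $\{1+o_P(1)\}k$ such indices. Good signals outrank every index with $|W_i|\le u$. Hence, with probability tending to one, all good signals are selected, and they have $\widetilde W_i\ge u+2w/3$.

An index with $\widetilde W_i\le-(u+2w/3)$ has $W_i<-u$, and therefore $T_i^*>\tau_n$. There are $o_P(k)$ of these. The loop removes indices in increasing order of $|\widetilde W_i|$. If it reaches the active set $\{i\in\cP:|\widetilde W_i|\ge u+2w/3\}$, then $R_t\ge\{1-o_P(1)\}k$ and $A_t=o_P(k)$, so it stops there with probability tending to one. Whether it stops there or earlier, all good signals are active and are rejected. The power therefore tends to one. \qed

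\end{document}
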